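# Agnostically Learning Decision Trees and Branching Programs That Reread Their Input

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gopalan, Kalai and Klivans showed that size-$t$ decision trees can be agnostically learned with membership queries, under the uniform distribution, in time $\mathrm{poly}(n,t,1/\epsilon)$. We prove the same guarantee for a much larger class, under every product distribution. For any constant $k$, the nodes of the tree may test degree-$k$ polynomials over $\mathbb F_2$, and its leaves may run branching programs that read each variable $k$ times. These programs include oblivious read-$k$ programs with a given schedule and one-way automata with $k$ heads. We know of no earlier polynomial-time learner for either model, even with $k=2$, uniform inputs and no noise.

The main tool is a reduction that removes one reading of the input at polynomial cost. It needs neither Fourier concentration nor low rank.

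## 1. INTRODUCTION

A decision tree is a branching program in which no two paths merge. Merging makes the model far more succinct. It also gives a program a reason to read a variable again, since the program can now forget what it has seen. How much of this extra power can a learner compete with when the labels are arbitrary?

For trees, the answer is due to Gopalan, Kalai and Klivans (GKK) [12]. Their algorithm receives query access to any Boolean function $f$. In time $\mathrm{poly}(n,t,1/\epsilon)$ it finds a hypothesis whose error under the uniform distribution is within $\epsilon$ of that of the best tree with $t$ leaves. They asked about other distributions, and about agnostic versions of the exact learning algorithms for trees and automata. At the other extreme, general branching programs compute pseudorandom functions under standard assumptions [18], so they cannot be learned efficiently even without noise.

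We extend the GKK theorem to a hierarchy of programs between these extremes. A *branching program* is a directed acyclic graph with a start node. Each sink accepts or rejects. Every other node reads a variable and has one outgoing edge for each of its two values. The *size* is the number of nodes.

**DEFINITION 1.** *Let $<_1,\dots,<_k$ be linear orders on $[n]$. A $k$-descent on a path is a sequence of $k+1$ of its reads, in temporal order but not necessarily consecutive, whose variables satisfy*
$$i_0\ \ge_1\ i_1\ \ge_2\ \cdots\ \ge_k\ i_k .$$
*A program is $k$-ordered if no path from the start node to an accepting sink contains a $k$-descent.*

The case $k=1$ gives ordered binary decision diagrams (OBDDs). For $k\ge2$ a program may reread variables, and the order in which it reads them may depend on the input.

A *$(k,t)$-tree* is a binary decision tree with at most $t$ leaves. Each internal node tests a polynomial of degree at most $k$ over $\mathbb F_2$, and each leaf holds a $k$-ordered program of size at most $t$. The output is $1$ if the program at the leaf reached accepts, and $-1$ otherwise. An ordinary decision tree is a $(1,t)$-tree for any order. For a class $\mathcal C$, write $\mathsf{opt}_{\mathcal C}=\min_{c\in\mathcal C}\Pr_{x\sim\mu}[c(x)\ne f(x)]$.

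**THEOREM 1.** *Let $k\ge1$, and let $\mathcal C$ be the class of $(k,t)$-trees for the orders $<_1,\dots,<_k$. There is an algorithm that takes these orders, $t$, $\epsilon\in(0,1/2]$, any product distribution $\mu$ on $\{0,1\}^n$, and query access to any $f:\{0,1\}^n\to\{-1,1\}$. It runs in time $(nt/\epsilon)^{2^{O(k)}}$ and, with probability at least $2/3$, outputs a circuit $h$ with*
$$\Pr_{x\sim\mu}[h(x)\ne f(x)]\le\mathsf{opt}_{\mathcal C}+\epsilon .$$

For each fixed $k$ the time is $\mathrm{poly}(n,t,1/\epsilon)$, with an exponent that does not depend on $\mu$. Repetition and validation raise the confidence to $1-\delta$. As in [12], the learner is improper and also handles random labels (Appendix A).

**Two classical models.** A *read-$k$ schedule* is a sequence of variables in which each occurs at most $k$ times. A program is *oblivious* with this schedule if the reads along every path form a subsequence of it. Such programs are well studied in lower bounds [1, 4] and pseudorandomness [13]. A *one-way $k$-head automaton* [21] is a deterministic finite automaton with $k$ heads that move independently from left to right. It is not oblivious, since the input determines which head moves next.

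**COROLLARY 2.** *Under any product distribution, the following classes are agnostically learnable with queries in time $(nt/\epsilon)^{2^{O(k)}}$:*

*(a) oblivious programs of size $t$ with a given read-$k$ schedule;*

*(b) one-way $k$-head automata with $t$ states, on inputs of length $n$.*

Section 6 shows that, under a standard cryptographic assumption, Theorem 1 cannot be extended to arbitrary distributions for any $k\ge2$.

### 1.1 Fourier-based and Rank-based Algorithms

The GKK algorithm solves an $\ell_1$ regression problem over functions whose Fourier coefficients have small absolute sum. It finds the relevant coefficients by the method of Goldreich and Levin [11] and Kushilevitz and Mansour [17], so it also covers trees with parity tests. Kalai and Kanade [14] and Feldman [8] reproved the theorem by agnostic boosting. Kalai, Samorodnitsky and Teng [15] removed the queries for randomly perturbed product distributions. This approach stops short of OBDDs: the inner product function has constant width, and all its Fourier coefficients have magnitude $2^{-n/2}$.

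A second approach uses the fact that an OBDD has low rank across every cut of its variable order. This underlies the exact learners of Angluin [2] and Beimel *et al.* [6]. It also underlies the improper agnostic learner for matrix product states of Bakshi *et al.* [5, Theorem B.2], which is the closest precedent for our case $k=1$. A second reading destroys low rank. Take two edge-disjoint Hamiltonian paths whose union is an expander. The sum modulo 2 of $x_ix_j$ over their edges has a read-twice program of width four. A standard discrepancy argument shows that it has exponentially small correlation with every polynomial-size OBDD, in every order.

Three more recent results go beyond these approaches. Arunachalam, Dutt, Grewal and Gupte [3] give a polynomial-time improper agnostic learner for quadratic polynomials over $\mathbb F_2$. Karchmer [16] agnostically learns classes with efficient $k$-party communication protocols, in time roughly $2^{n-n/k}$. Gheorghiu [10] agnostically learns polynomial-size DNF under the uniform distribution, in polynomial time for $\epsilon\ge1/\mathrm{polylog}\,n$ and in time $n^{O(\log n/\log\log n)}$ for $\epsilon=1/n$. None of these gives polynomial time for the programs in Corollary 2. Our main contribution is the treatment of these programs for $k\ge2$. The polynomial tests come at no extra cost.

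### 1.2 Removing One Reading

Cut the input into a prefix $u$ and a suffix $v$ in the order $<_k$. Splitting a computation at its last read of $u$ gives an identity
$$c(u,v)=\sum_s b_s(v)\,g_{s,u}(v).\tag{1}$$
The functions $b_s$ are as complicated as $c$, but they do not depend on $u$. The functions $g_{s,u}$ do depend on $u$, but they are only $(k-1)$-ordered. We show that (1) reduces learning $c$ to learning products $gg'$ of two such functions. The algorithm never tries to identify the $b_s$.

It works in passes and keeps a list of explicit functions for each cut. A pass begins with the residual $f-H$ of a candidate approximation $H$ and fixes the variables at random, one at a time. Before fixing each variable, it subtracts a piece $B$ assembled from the lists. At the end almost nothing is left. Hence the correlation of $f-H$ with $c$ is, in expectation, nearly the sum of the correlations of the pieces with restrictions of $c$.

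The pieces then join the lists. Using the learner for the simpler class, we make each new piece nearly orthogonal to the earlier pieces at its cut, even after multiplication by any $gg'$. By (1), only a few such pieces can correlate with restrictions of $c$. So in most passes $f-H$ has little correlation with $c$. We never need to decide which pieces were useful. Moreover, all pieces are evaluated on suffixes of the same input, so their circuit sizes add.

Several ingredients are borrowed. The subtraction procedure is the energy decrement of weak regularity [9, 20]. Testing a residual against the sign of the current approximation comes from agnostic boosting [8, 14]. Removing an unknown factor by Cauchy–Schwarz goes back to multiparty lower bounds [4], and Lemma 3 is a truncated form of Blackwell's potential argument [7]. Gheorghiu [10] also sums losses in correlation with a fixed comparator across the variables, using a grid of samples whose size is exponential in the number of blocks.

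## 2. PRELIMINARIES

Until Section 5.3, $\mu=\mu_1\times\cdots\times\mu_n$ is *$p$-balanced*: $p$ is a power of $1/2$, and each $\mu_i(1)$ is a multiple of $p$ in $[p,1-p]$.

Let $X_i$ be the set of assignments to $x_{i+1},\dots,x_n$. Thus $X_0$ is the whole cube and $X_n$ is a single point. For functions on $X_i$, we write $\langle F,G\rangle=\mathbb E[FG]$ and $\|F\|_q=\mathbb E[|F|^q]^{1/q}$, with expectations under $\mu$. We write $F^u$ for the restriction of $F$ in which its first $|u|$ variables are set to $u$. Let $\mathrm{sgn}(0)=1$. All classes are finite and consist of functions with values in $[-1,1]$. For a class $\mathcal G$, put $\mathcal G^2=\{gg':g,g'\in\mathcal G\}$.

**DEFINITION 2.** *A learner for $\mathcal F$ takes an accuracy $\gamma\in(0,1)$ and an oracle for any function $f$ with values in $[-1,1]$. It outputs a circuit $h$ with values in $\{-1,1\}$ such that, with probability at least $2/3$,*
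$$\langle f,h\rangle\ge\max_{c\in\mathcal F}|\langle f,c\rangle|-\gamma .$$

The circuit has no oracle gates, and its size is at most the running time. Only the leading $O(\log(1/\gamma))$ bits of an oracle answer matter, so we assume that answers have this length.

A learner can be applied to a function with values in $[-M,M]$, with accuracy $\gamma$ and failure probability $\delta$. Run it $O(\log(1/\delta))$ times on $f/M$ with accuracy $\gamma/(2M)$, estimate each resulting correlation with $f$ to within $\gamma/4$, and keep the best hypothesis.

**DEFINITION 3.** *Let $R\ge1$, and for $0\le i\le n$ let $\mathcal G_i$ be a class on $X_i$ that contains the constant $1$. A class $\mathcal F$ on $X_0$ $R$-splits over $(\mathcal G_i)$ if the following holds for every $c\in\mathcal F$ and $0\le i<n$. There are finitely many functions $b_s$ on $X_i$, with $\sum_s\|b_s\|_\infty\le R$, such that for every $u\in\{0,1\}^i$,*
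$$c^u=\sum_s b_s\,g_{s,u}\qquad\text{for some }g_{s,u}\in\mathcal G_i .$$

The $b_s$ are unknown to the learner and need not be efficiently computable.

## 3. AN IDEALIZED ALGORITHM

In this section and the next, $\mathcal F$ $R$-splits over $(\mathcal G_i)$, and $f:X_0\to[-1,1]$ is arbitrary. Let $N$ be the least power of two with
$$N\ge(320\,nR/\gamma)^2 .$$

The algorithm makes $N$ passes. Pass $\ell$ produces a function $H_\ell$ on $X_0$ and a piece $B_{i,\ell}$ on $X_i$ for each $0\le i<n$. Earlier pieces serve as tests, after we discard the points where any of them is large. Let $w_{i,\ell}$ be the indicator of the set of $v\in X_i$ such that $|B_{i,j}(v)|\le N$ for all $j<\ell$. The *tests* of pass $\ell$ are
$$\mathcal T_{i,\ell}=\{1\}\cup\{w_{i,\ell}B_{i,j}:j<\ell\}\quad(i<n),\qquad\mathcal T_{n,\ell}=\{1\}.$$
Each of these sets has at most $N$ members, all bounded by $N$ in absolute value. They do not change during the pass.

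**DEFINITION 4.** *A function $\rho$ on $X_i$ is clean in pass $\ell$ if $|\langle\rho,Tgg'\rangle|\le1/N$ for all $T\in\mathcal T_{i,\ell}$ and $g,g'\in\mathcal G_i$.*

> **ALGORITHM 1. IDEALIZED PASSES**
>
> For $\ell=1,\dots,N$:
>
> 1. Choose $H_\ell$ so that $\rho_{0,\ell}=f-H_\ell$ is clean, $\|\rho_{0,\ell}\|_2\le1$, and $|\langle\rho_{0,\ell},\mathrm{sgn}\,H_\ell\rangle|\le1/N$.
> 2. For $i=0,\dots,n-1$:
>    - (a) Choose $B_{i,\ell}$ so that $r=\rho_{i,\ell}-B_{i,\ell}$ satisfies $\|r\|_2\le\|\rho_{i,\ell}\|_2$, and $r$ and its restrictions $r^0,r^1$ are all clean.
>    - (b) Draw a fresh bit $z_{i+1,\ell}\sim\mu_{i+1}$ and set $\rho_{i+1,\ell}=r^{z_{i+1,\ell}}$.

The choices may be randomized and may depend on the whole past, but not on bits that have yet to be drawn. Valid choices always exist, for example $H_\ell=f$ and $B_{i,\ell}=\rho_{i,\ell}$. We show that *every* valid rule for choosing succeeds. Section 4 gives a rule whose choices have small circuits.

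The first lemma says that a sum of nearly orthogonal pieces is small.

**LEMMA 3.** *Let $B_1,\dots,B_N$ be real functions on a finite probability space, and let $g_1,\dots,g_N$ take values in $[-1,1]$. Let $w_\ell$ indicate that $|B_j|\le N$ for all $j<\ell$. Suppose that*
$$|\langle B_\ell,\;w_\ell B_jg_jg_\ell\rangle|\le2/N\qquad\text{for all }j<\ell\le N.$$
*Then, with $V=\frac1N\sum_\ell\|B_\ell\|_2^2$,*
$$\Big\|\frac1N\sum_{\ell=1}^NB_\ell g_\ell\Big\|_1\le\frac{\sqrt{V+2}+V}{\sqrt N}.$$

PROOF: Put $S_\ell=\sum_{j\le\ell}B_jg_j$. Since $w_{\ell+1}\le w_\ell$, expanding the square gives
$$\mathbb E[w_{\ell+1}S_\ell^2]\le\mathbb E[w_\ell S_\ell^2]\le\mathbb E[w_\ell S_{\ell-1}^2]+\frac{4(\ell-1)}N+\|B_\ell\|_2^2 .$$
Summing over $\ell$ gives $\mathbb E[w_{N+1}S_N^2]\le N(V+2)$. Hence $\mathbb E[w_{N+1}|S_N|]\le\sqrt{N(V+2)}$.

By Markov's inequality and a union bound,
$$\Pr[w_{N+1}=0]\le\sum_\ell\|B_\ell\|_2^2/N^2=V/N.$$
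Also $\|S_N\|_2\le\sum_\ell\|B_\ell\|_2\le N\sqrt V$. Cauchy–Schwarz gives $\mathbb E[(1-w_{N+1})|S_N|]\le V\sqrt N$. Add the two bounds and divide by $N$. □

**THEOREM 4.** *Fix $c\in\mathcal F$. With probability at least $9/10$, some pass $\ell$ of Algorithm 1 satisfies $\langle f,\mathrm{sgn}\,H_\ell\rangle\ge|\langle f,c\rangle|-\gamma/2$.*

PROOF: In this proof $\mathbf E$ denotes expectation over the run. Let $c_{i,\ell}$ be the restriction of $c$ to the first $i$ bits drawn in pass $\ell$. Let $\sigma_\ell=\mathrm{sgn}\langle\rho_{0,\ell},c\rangle$, which is determined before any of those bits is drawn.

Condition on the history up to the end of Step 2(a). Averaging over the fresh bit gives
$$\mathbf E\big[\langle\rho_{i+1,\ell},c_{i+1,\ell}\rangle\mid\text{history}\big]=\langle r,c_{i,\ell}\rangle=\langle\rho_{i,\ell},c_{i,\ell}\rangle-\langle B_{i,\ell},c_{i,\ell}\rangle,\tag{2}$$
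$$\mathbf E\big[\|\rho_{i+1,\ell}\|_2^2\mid\text{history}\big]=\|r\|_2^2\le\|\rho_{i,\ell}\|_2^2.\tag{3}$$
The last residual $\rho_{n,\ell}$ is a number. It is clean, so $|\rho_{n,\ell}|\le1/N$. Multiply (2) by $\sigma_\ell$, take expectations and sum over $i$:
$$\mathbf E\,|\langle\rho_{0,\ell},c\rangle|\le\frac1N+\sum_{i=0}^{n-1}\mathbf E\big[\sigma_\ell\langle B_{i,\ell},c_{i,\ell}\rangle\big].\tag{4}$$

Now fix $i$ and an outcome of the run. By Definition 3, $c_{i,\ell}=\sum_sb_sg_{s,\ell}$ with $g_{s,\ell}\in\mathcal G_i$, where the $b_s$ are the same in every pass. Therefore
$$\frac1N\sum_\ell\sigma_\ell\langle B_{i,\ell},c_{i,\ell}\rangle\le\sum_s\|b_s\|_\infty\,\Big\|\frac1N\sum_\ell B_{i,\ell}\,\sigma_\ell g_{s,\ell}\Big\|_1.\tag{5}$$
The piece $B_{i,\ell}=\rho_{i,\ell}-r$ is a difference of two functions that are clean in pass $\ell$. So for each $s$, the hypothesis of Lemma 3 holds with $g_\ell=\sigma_\ell g_{s,\ell}$. The right side of (5) is thus at most $R(\sqrt{V_i+2}+V_i)/\sqrt N$, where $V_i=\frac1N\sum_\ell\|B_{i,\ell}\|_2^2$.

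By (3), $\mathbf E\|\rho_{i,\ell}\|_2^2\le1$. Since $\|B_{i,\ell}\|_2\le2\|\rho_{i,\ell}\|_2$, we get $\mathbf EV_i\le4$. By Jensen's inequality, the expectation of (5) is at most $(\sqrt6+4)R/\sqrt N\le7R/\sqrt N$. Averaging (4) over $\ell$ now gives
$$\mathbf E\Big[\frac1N\sum_\ell|\langle\rho_{0,\ell},c\rangle|\Big]\le\frac{8nR}{\sqrt N}\le\frac\gamma{40}.$$
By Markov's inequality, with probability at least $9/10$ some $\ell$ has $|\langle\rho_{0,\ell},c\rangle|\le\gamma/4$. For this $\ell$,
$$\langle f,\mathrm{sgn}\,H_\ell\rangle\ge\|H_\ell\|_1-\frac1N\ge|\langle H_\ell,c\rangle|-\frac1N\ge|\langle f,c\rangle|-\frac\gamma4-\frac1N .$$
Since $1/N\le\gamma/4$, the claim follows. □

## 4. IMPLEMENTING THE PASSES EFFICIENTLY

We now assume that we have learners for the classes $\mathcal G_i^2$. Section 4.1 uses them to make the choices in Algorithm 1. Section 4.2 bounds the size of the resulting functions, and Section 4.3 completes the reduction.

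### 4.1 Cleaning a Residual

Set
$$\beta=\frac p{4N},\qquad\eta=\frac\beta{N^2},\qquad U=\frac{10N^3}{\beta^2}.$$
For Step 1 of pass $\ell$, we call the following procedure with $i=0$ and $\rho=f$, and it returns $H_\ell$. For Step 2(a), we call it with $\rho=\rho_{i,\ell}$, and it returns $B_{i,\ell}$. Every learner is run with accuracy $1/(2N)$.

> **ALGORITHM 2. CLEANING**
>
> Set $B=0$. Repeat the following, with $r=\rho-B$.
>
> 1. Form a list of candidate functions on $X_i$.
>    - (i) For each $T\in\mathcal T_{i,\ell}$, run the learner for $\mathcal G_i^2$ on $rT$ to get $h$. List $Th$.
>    - (ii) Only for Step 2(a): for each $a\in\{0,1\}$ and $T\in\mathcal T_{i+1,\ell}$, run the learner for $\mathcal G_{i+1}^2$ on $r^aT$ to get $h$. List $\mathbf 1[x_{i+1}=a]\,Th$.
>    - (iii) Only for Step 1: list $\mathrm{sgn}\,B$ and $-\mathrm{sgn}\,B$.
> 2. Estimate $\langle r,\psi\rangle$ to within $\beta/2$ for every candidate $\psi$.
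> 3. If some $\psi$ has estimate at least $3\beta/2$, *update* $B:=B+\eta\psi$ with one such $\psi$. Otherwise return $B$.

**LEMMA 5.** *Suppose that all learner calls and estimates meet their guarantees. Then each update lowers $\|r\|_2^2$ by at least $\beta^2/N^2$, and the function returned is a valid choice for Algorithm 1.*

PROOF: Every candidate has $\|\psi\|_2\le N$, and a candidate used in an update has $\langle r,\psi\rangle\ge\beta$. Hence
$$\|r-\eta\psi\|_2^2\le\|r\|_2^2-2\eta\beta+\eta^2N^2=\|r\|_2^2-\beta^2/N^2 .$$
So the procedure halts, and the norm conditions of Algorithm 1 hold.

When it halts, every candidate has $\langle r,\psi\rangle<2\beta=p/(2N)$. For type (i), the learner's guarantee gives
$$\max_{g,g'\in\mathcal G_i}|\langle r,Tgg'\rangle|\le\langle rT,h\rangle+\frac1{2N}\le\frac1N ,$$
so $r$ is clean. For type (ii), $\langle r,\psi\rangle=\mu_{i+1}(a)\langle r^aT,h\rangle$ and $\mu_{i+1}(a)\ge p$. Thus $\langle r^aT,h\rangle<1/(2N)$, and the same argument shows that $r^a$ is clean. Type (iii) gives $|\langle r,\mathrm{sgn}\,B\rangle|\le1/N$. □

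### 4.2 One Circuit for All the Pieces

The implemented algorithm aborts, and outputs a constant, if it is about to make more than $U$ updates in total over all passes. Put $M=N(1+U\eta N)$. Both $U$ and $M$ are polynomial in $N/p$.

**LEMMA 6.** *Suppose that every circuit returned by a learner has size at most $S$. At any point in the run, one oracle-free circuit of size $S\cdot\mathrm{poly}(n,N/p)$ computes all the functions $H_\ell$, pieces and tests constructed so far, together with the current $B$. Every function passed to a learner is bounded by $M$. It can be evaluated with one query to $f$ and one evaluation of this circuit.*

PROOF: View a function on $X_i$ as a function of the whole input that ignores the first $i$ bits. We extend the circuit as the run proceeds.

At the start of a pass, its tests are obtained from pieces already in the circuit by $O(nN)$ comparisons and products. An update adds at most one learner circuit $h$ and a constant number of arithmetic operations. Its test $T$, which comes from level $i$ or $i+1$, is evaluated at the same input as $B$. So the existing gate for $T$ is reused, and no part of the circuit is copied.

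Each update changes values by at most $\eta N$. Thus the functions $H_\ell$ and the pieces are bounded by $U\eta N$. Since $1/\eta$ is a power of two, induction on $\ell$ shows that the values produced in pass $\ell$ are integer multiples of $\eta^\ell$. Exact arithmetic therefore needs $O(N\log(N/p))$ bits. This proves the size bound.

In Step 1 the residual is $f-B$. In Step 2(a), if $z$ denotes the $i$ bits drawn so far in the pass, the residual is
$$r(v)=\Big(f-H_\ell-\sum_{j<i}B_{j,\ell}-B\Big)(z,v).$$
At most $U$ updates contribute to this expression. Hence $|r|\le1+U\eta N$, and both $rT$ and $r^aT$ are bounded by $M$. The same expression shows how to evaluate them. □

### 4.3 The Reduction

**THEOREM 7.** *There is an absolute constant $C$ with the following property. Suppose that $\mathcal F$ $R$-splits over $(\mathcal G_i)$. Suppose also that we are given learners for the classes $\mathcal G_i^2$ with running time at most $\tau(\gamma)$, where $\tau$ is non-increasing. Then $\mathcal F$ has a learner with running time at most*
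$$\big(K\,\tau(1/K)\big)^C,\qquad\text{where }K=\Big(\frac{2nR}{p\gamma}\Big)^C .$$

PROOF: Run Algorithm 1, making its choices by Algorithm 2, with the limit of $U$ updates. Then estimate each $\langle f,\mathrm{sgn}\,H_\ell\rangle$ to within $\gamma/4$, and output the hypothesis with the largest estimate.

*Running time.* The loop of Algorithm 2 is executed at most $U+N(n+1)$ times in total. Each execution makes at most $3N$ learner calls and $3N$ estimates, on functions bounded by $M$. Amplify these so that the probability that any of them fails is at most $1/20$. Do the same for the final estimates.

By Section 2 and Hoeffding's inequality, this takes $\mathrm{poly}(n,N/p)$ samples and $\mathrm{poly}(n,N/p)$ runs of the given learners, each with accuracy $1/(4NM)$. For large enough $C$, this accuracy is at least $1/K$. Lemma 6 then applies with $S=\tau(1/K)$ and bounds the cost of each query and sample. The time bound follows.

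*Correctness.* Couple the real run with a reference run that uses the same random bits. In the reference run, any incorrect learner output or estimate is replaced by a correct one. Once the update limit is reached, the reference run continues with correct answers instead of aborting. Correct answers always exist, since the sign of a function is a correct learner output for it.

By Lemma 5, the reference run is an execution of Algorithm 1. Within a pass, the squared norm of the residual starts at $\|f\|_2^2\le1$. It falls by at least $\beta^2/N^2$ at each update. By the equality in (3), it is preserved in expectation when a bit is drawn. So a pass makes at most $N^2/\beta^2$ updates in expectation. By Markov's inequality, the reference run makes more than $U$ updates with probability at most $1/10$.

The two runs therefore agree except with probability $1/10+1/20$. Apply Theorem 4 to a $c\in\mathcal F$ that maximizes $|\langle f,c\rangle|$. It fails with probability at most $1/10$. The final selection loses at most $\gamma/2$, except with probability $1/20$. The total failure probability is at most $3/10$. □

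## 5. LEARNING TREES AND BRANCHING PROGRAMS

Write $A_Q$ for the $\{0,1\}$-valued acceptance function of a program $Q$. Fix $t$ and the orders. On any subset of the variables, let $\mathcal F(k,q)$ be the class of functions
$$(-1)^{P}A_{Q_1}\cdots A_{Q_q},$$
where $P$ has degree at most $k$ over $\mathbb F_2$, and each $Q_j$ has size at most $t$ and is $k$-ordered for the restrictions of $<_1,\dots,<_k$. This class contains the constant $1$, and
$$\mathcal F(k,q)^2\subseteq\mathcal F(k,2q).$$
A $0$-descent is a single read, so $\mathcal F(0,q)$ consists of the constants $0$ and $\pm1$.

### 5.1 Splitting a Program

**LEMMA 8.** *Let $k\ge1$, and number the variables in the order $<_k$. Then $\mathcal F(k,q)$ $t^q$-splits over $(\mathcal G_i)$, where $\mathcal G_i$ is the class $\mathcal F(k-1,q)$ on $X_i$.*

PROOF: Fix $i$. Call the first $i$ variables *early* and the others *late*, and write the input as $(u,v)$. Let $Q$ be a $k$-ordered program of size at most $t$. Let $s$ range over the nodes of $Q$ from which some path leads to an accepting sink.

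Let $b_s(v)$ indicate that the computation started at $s$ accepts without reading an early variable. If $s$ is the start node, let $g_{s,u}=1$. Otherwise, let $g_{s,u}(v)$ indicate that the computation on $(u,v)$ enters $s$ directly from a node that reads an early variable.

The product $b_s(v)g_{s,u}(v)$ equals $1$ exactly when the computation accepts and $s$ is the node following its last early read. Here $s$ is taken to be the start node if there is no early read. Hence
$$A_Q(u,v)=\sum_sb_s(v)\,g_{s,u}(v),\tag{6}$$
with at most $t$ terms.

We claim that $g_{s,u}$ has a $(k-1)$-ordered program of size at most $t$. If $s$ is the start node, or if $Q$ has no early nodes, then $g_{s,u}$ is constant and the claim is clear. Otherwise, modify $Q$ as follows.

1. Make all its sinks rejecting.
2. At each early node, keep only the edge consistent with $u$. If that edge enters $s$, redirect it to a new accepting sink, shared by all such edges.
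3. Remove the early nodes by contracting their remaining edges.

The resulting program computes $g_{s,u}$. We added one node and removed at least one, so its size is at most $t$.

An accepting path of the new program comes from a path in $Q$ from the start node to $s$ whose last read is an early variable $e$. Suppose that the late reads on this path contain a $(k-1)$-descent $i_0,\dots,i_{k-1}$. Since $i_{k-1}$ is late and $e$ is early, $i_{k-1}\ge_ke$. Thus $i_0,\dots,i_{k-1},e$ is a $k$-descent. By the choice of $s$, the path extends to an accepting path of $Q$, which is a contradiction. This proves the claim.

For a polynomial $P$ of degree at most $k$, write $P(u,v)=P(0,v)+P_u(v)$. Every monomial that contributes to $P_u$ contains an early variable, so $P_u$ has degree at most $k-1$ in $v$. Multiplying $q$ copies of (6) gives
$$\Big((-1)^P\prod_jA_{Q_j}\Big)(u,v)=\sum_{s_1,\dots,s_q}\Big[(-1)^{P(0,v)}\prod_jb^{(j)}_{s_j}(v)\Big]\Big[(-1)^{P_u(v)}\prod_jg^{(j)}_{s_j,u}(v)\Big].$$
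There are at most $t^q$ terms. In each, the first factor is bounded by $1$ and does not depend on $u$. The second factor lies in $\mathcal F(k-1,q)$. □

### 5.2 Induction on the Number of Readings

**LEMMA 9.** *On at most $n$ variables, $\mathcal F(k,q)$ has a learner with running time $Z^{e_k}$, where $Z=2nt^q/(p\gamma)$ and $e_k=2^{O(k+1)}$ depends only on $k$.*

PROOF: If $k=0$, or if there are no variables, estimate $\mathbb Ef$ to within $\gamma/2$ and output the sign of the estimate. This takes time $Z^{e_0}$ for a constant $e_0$.

For $k\ge1$, apply Theorem 7 to the splitting of Lemma 8, using the learner for $\mathcal F(k-1,2q)$. Here $R=t^q$, so $K\le Z^C$. The parameter $Z$ of the inner learner is at most $2nt^{2q}K/p\le Z^{C+2}$. We may therefore take
$$e_k=C^2+C(C+2)\,e_{k-1},$$
which is $2^{O(k+1)}$. □

### 5.3 Proofs of the Main Results

PROOF OF THEOREM 1: Let $p$ be the power of $1/2$ in $(\epsilon/(8n),\epsilon/(4n)]$. Round each marginal of $\mu$ to the nearest multiple of $p$ in $[p,1-p]$. The resulting distribution $\mu'$ is $p$-balanced and is within total variation distance $np\le\epsilon/4$ of $\mu$. So it suffices to achieve excess error $\epsilon/2$ under $\mu'$.

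Let $c$ be a $(k,t)$-tree. Suppose that the path to a leaf $\lambda$ imposes the conditions $P_1=a_1,\dots,P_d=a_d$. The indicator of reaching $\lambda$ is
$$I_\lambda=2^{-d}\sum_{J\subseteq[d]}(-1)^{\sum_{j\in J}(P_j+a_j)},$$
and each exponent has degree at most $k$. If $Q_\lambda$ is the program at $\lambda$, then $c=2\sum_\lambda I_\lambda A_{Q_\lambda}-1$. Thus $c$ is a linear combination of members of $\mathcal F(k,1)$ whose coefficients have absolute sum at most $2t+1$.

Apply Lemma 8 to each term, and absorb its coefficient into the functions $b_s$. This shows that $\mathcal C$ $t(2t+1)$-splits over the classes $\mathcal F(k-1,1)$. Theorem 7, with the learner of Lemma 9 for $\mathcal F(k-1,2)$, gives a learner for $\mathcal C$. With $\gamma=\epsilon$, its running time is $(nt/\epsilon)^{2^{O(k)}}$. Since $\Pr[h\ne f]=(1-\langle f,h\rangle)/2$, its excess error under $\mu'$ is at most $\epsilon/2$. □

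PROOF OF COROLLARY 2: A $k$-ordered program is a tree with one leaf, so it is enough to exhibit suitable orders.

(a) Extend the schedule so that each variable occurs exactly $k$ times. Let $\mathrm{pos}_j(i)$ be the position of the $j$th occurrence of $i$, and let $<_j$ order the variables by $\mathrm{pos}_j$. Suppose that a $k$-descent $i_0,\dots,i_k$ occurs at positions $s_0<\dots<s_k$.

We have $s_0\ge\mathrm{pos}_1(i_0)$. If $s_{j-1}\ge\mathrm{pos}_j(i_{j-1})$, then
$$s_j>s_{j-1}\ge\mathrm{pos}_j(i_{j-1})\ge\mathrm{pos}_j(i_j).$$
So $s_j$ is an occurrence of $i_j$ after its $j$th. For $j<k$ this gives $s_j\ge\mathrm{pos}_{j+1}(i_j)$, and the induction continues. For $j=k$ it is impossible.

(b) Move the heads one at a time. Form a program whose nodes record the state, the head positions and the symbols under the heads. It reads a variable when a head arrives at it. Contract the steps that read nothing, and replace any loop of such steps by a rejecting sink. The program is acyclic and has size $t(2n)^{O(k)}$.

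Let every $<_j$ be the natural order. On any path, the reads made by one head are strictly increasing. A $k$-descent is a non-increasing sequence of $k+1$ reads, and two of them would belong to the same head. So there is none. □

## 6. FURTHER EXTENSIONS

**Unknown marginals and combinations of programs.** Unlabeled samples can replace knowledge of $\mu$, since the proof needs each marginal only to within $O(\epsilon/n)$.

Running a $k$-ordered program and then a $k'$-ordered one gives a $(k+k')$-ordered program for the concatenated list of orders. Indeed, in a $(k+k')$-descent, the read $i_k$ would either end a $k$-descent in the first program or begin a $k'$-descent in the second. Theorem 1 therefore covers any Boolean function of a constant number of the programs in Corollary 2, each with its own schedule.

**Some assumption on the distribution is needed.** We use the standard device of repeating the input [19]. Let $Q$ be any branching program of size $t$. Consider a program whose input is a $t\times n$ array. It first scans the columns and rejects unless all rows are equal. It then scans the rows and simulates one step of $Q$ on each. This is an oblivious read-twice program of polynomial size, and a query to it needs at most one query to $Q$.

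Learning this program when all rows equal one uniformly random string amounts to learning $Q$ under the uniform distribution. This is impossible in polynomial time if there are pseudorandom functions in $NC^1$ [18]. Every program of size $t$ is $t$-ordered, so the same assumption also rules out a running time polynomial in $n,t,1/\epsilon$ and $k$.

**Open questions.** Our algorithm must be given the orders. We do not know whether this can be avoided, even for $k=1$. We also do not know whether the exponent $2^{O(k)}$ can be lowered to $\mathrm{poly}(k)$. Finally, the hypothesis is a general circuit, and it would be useful to obtain a more structured one.

## 7. REFERENCES

[1] N. Alon and W. Maass, *Meanders and their applications in lower bounds arguments*, J. Comput. Syst. Sci., 37 (1988).

[2] D. Angluin, *Learning regular sets from queries and counterexamples*, Information and Computation, 75 (1987).

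[3] S. Arunachalam, A. Dutt, S. Grewal, and A. Gupte, *Marton's conjecture in polynomial time*, arXiv:2609.20771.

[4] L. Babai, N. Nisan, and M. Szegedy, *Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs*, J. Comput. Syst. Sci., 45 (1992).

[5] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang, *Learning the closest product state*, arXiv:2411.04283.

[6] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio, *Learning functions represented as multiplicity automata*, J. ACM, 47 (2000).

[7] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956).

[8] V. Feldman, *Distribution-specific agnostic boosting*, in Proc. ICS, 2010.

[9] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica, 19 (1999).

[10] A. Gheorghiu, *Efficient agnostic learning of DNFs with queries*, arXiv:2612.45248.

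[11] O. Goldreich and L. Levin, *A hard-core predicate for all one-way functions*, in Proc. STOC, 1989.

[12] P. Gopalan, A. T. Kalai, and A. R. Klivans, *Agnostically learning decision trees*, in Proc. STOC, 2008.

[13] R. Gurjar and B. L. Volk, *Pseudorandom bits for oblivious branching programs*, ACM Trans. Comput. Theory, 12 (2020).

[14] A. T. Kalai and V. Kanade, *Potential-based agnostic boosting*, in Proc. NIPS, 2009.

[15] A. T. Kalai, A. Samorodnitsky, and S.-H. Teng, *Learning and smoothed analysis*, in Proc. FOCS, 2009.

[16] A. Karchmer, *Agnostic membership query learning with nontrivial savings: new results, techniques*, arXiv:2311.06690.

[17] E. Kushilevitz and Y. Mansour, *Learning decision trees using the Fourier spectrum*, SIAM J. Comput., 22 (1993).

[18] M. Naor and O. Reingold, *Number-theoretic constructions of efficient pseudo-random functions*, J. ACM, 51 (2004).

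[19] L. Pitt and M. K. Warmuth, *Prediction-preserving reducibility*, J. Comput. Syst. Sci., 41 (1990).

[20] L. Trevisan, M. Tulsiani, and S. Vadhan, *Regularity, boosting, and efficiently simulating every high-entropy distribution*, in Proc. CCC, 2009.

[21] A. C. Yao and R. L. Rivest, *$k+1$ heads are better than $k$*, J. ACM, 25 (1978).

## APPENDIX

## A. RANDOM LABELS

Suppose that each query at $x$ returns a fresh label $y\in\{-1,1\}$ with mean $f(x)$. The error of a hypothesis $h$ is still $(1-\langle f,h\rangle)/2$.

For every $x$, let $\hat f(x)$ be the average of $m$ independent labels. We simulate an oracle for $\hat f$ by drawing these labels when $x$ is first queried and storing the result. This has the same distribution as drawing all of $\hat f$ in advance, so the learner sees a fixed function with values in $[-1,1]$.

The expected value of $\|\hat f-f\|_1$ is at most $m^{-1/2}$. With $m=\lceil(100/\gamma)^2\rceil$, this norm is at most $\gamma$ with probability at least $0.99$. In that event, replacing $f$ by $\hat f$ changes every correlation with a Boolean function by at most $\gamma$. A hypothesis with accuracy $\gamma$ for $\hat f$ then has accuracy $3\gamma$ for $f$. Taking $\gamma$ to be a small constant multiple of $\epsilon$, and restoring the confidence by repetition and validation, extends Theorem 1 to random labels.
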